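\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Rev}{\textsc{Rev}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{How Sensitive Is the Revenue from Independent Goods?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single additive buyer has independent values in $[1,2]$ for $k$ goods. The
optimal revenue is known to be H\"older continuous with exponent $1/2$ in the
Prohorov distance (Hart and Reny 2019). The best exponent is shown to be $2/3$
for two goods, and $1/2$ for three or more. In the examples that establish
sharpness the value of one good is slightly raised, and the revenue falls.
\end{abstract}

\tableofcontents

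\section{Introduction}

A seller rarely knows the distribution of the buyer's values exactly: values are
measured with error, and they are rounded before anything is computed. With one
good this matters little. If the values may be off by $\rho$, the seller lowers
the price by $\rho$ and loses an amount of that order. With several goods, a
small change in values can make the buyer switch to a very different lottery at
a much lower price. The standard remedy is to discount all prices by the same
factor, and it costs an amount of order $\sqrt{\rho}$.

Hart and Reny (2019) use this remedy in their study of two independent goods.
They show that the optimal revenues from two bounded valuations at Prohorov
distance $\rho$ differ by $O(\sqrt{\rho})$, and note that they did not try to
optimize the bound. Their argument ignores independence, although the rest of
their paper relies on it. Does independence make the revenue less sensitive?

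It does for two goods, and it does not for three. Let $\omega_k(\rho)$ be the
supremum of $|\Rev(X)-\Rev(Y)|$ over all $X$ and $Y$ at Prohorov distance at
most $\rho$, where each of $X$ and $Y$ consists of $k$ independent goods with
values in $[1,2]$, and there is one additive buyer. It is elementary that
$\omega_1(\rho)$ is of order $\rho$.

\begin{quote}
\textbf{Main Result.} \emph{There are constants $c,C>0$ such that, for every
$\varepsilon>0$ and all sufficiently small $\rho>0$,}
\begin{align*}
\rho^{2/3+\varepsilon}&\le\omega_2(\rho)\le C\rho^{2/3},\\
c\sqrt{\rho}&\le\omega_k(\rho)\le(4k+1)\sqrt{\rho}\qquad(k\ge3).
\end{align*}
\end{quote}

\noindent The last inequality is that of Hart and Reny. The other three are
proved here; see Theorem \ref{th:main}. For two \emph{correlated} goods the
exponent is $1/2$ (Appendix \ref{s:corr}), so the improvement to $2/3$ is due to
independence.

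The lower bounds also concern monotonicity. Hart and Reny (2015) found that
higher values may yield a lower optimal revenue. Our examples show that, even
for independent goods, the fall in revenue can be an arbitrarily large multiple
of the rise in values. With three goods, raising the value of one of them by at
most $\rho$ can cost the seller $c\sqrt{\rho}$.

The two-good result has two limitations. It identifies the exponent, but leaves
open a factor of $\rho^{o(1)}$. And its upper bound is proved for
\emph{proportional} errors in bounded values (Theorem \ref{th:upper}), which
covers additive errors only when the values are bounded away from zero. We do
not know the two-good Prohorov exponent for values in $[0,1]$.

\subsection{Some Related Work}

The discounting argument appears in Balcan, Blum, Hartline, and Mansour (2008),
who attribute it to Nisan. Among its many descendants are the Prohorov
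robustness results for several buyers of Brustle, Cai, and Daskalakis (2020).
The closest work is Hart and Nisan (2025), which proves
$|\sqrt{\Rev(X)}-\sqrt{\Rev(Y)}|\le\sqrt{W(X,Y)}$ for the Wasserstein distance
$W$. This improves the constant in the Hart--Reny bound, but not the exponent.
For the Wasserstein distance the square root is needed already with one good.
For the Prohorov distance, any exponent below $1$ must come from the interaction
between goods.

Balseiro, Besbes, and Castro (2021) show that relaxing incentive compatibility
by $\varepsilon$ lets the seller of one good gain much more than $\varepsilon$
by using lotteries. Their exponent depends on the curvature of the revenue
function. Our examples also accumulate many small gains along a chain of
lotteries, but the constraints are exact and the gains must come from a product
distribution. To bound the optimal revenue in these examples we add incentive
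constraints along a flow, as in Cai, Devanur, and Weinberg (2016); see also
Daskalakis, Deckelbaum, and Tzamos (2017). The use of rays from the origin for
this purpose is familiar from Armstrong (1996).

\subsection{Organization of the Paper}

Section \ref{s:prelim} fixes the notation and Section \ref{s:overview} explains
the ideas. The upper bound for two goods is in Section \ref{s:upper}. Section
\ref{s:embed} gives a device for building examples with independent goods, which
Sections \ref{s:two} and \ref{s:three} apply to two and to three goods. Section
\ref{s:complete} collects the results. Appendix \ref{s:corr} treats correlated
goods.

\section{Preliminaries}\label{s:prelim}

\subsection{The Model}

The buyer's type is $x\in\mathbb{R}^k_+$. An \emph{option} $(q,s)$ consists of
allocation probabilities $q\in[0,1]^k$ and a price $s$. We identify it with its
payoff function $x\mapsto q\cdot x-s$. A \emph{mechanism} assigns an option
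$(q(x),s(x))$ to each type, measurably, so that $b(x):=q(x)\cdot x-s(x)$
satisfies, for all $x$ and $y$,
\[
b(x)\ge0\quad\text{(IR)},\qquad b(y)\ge b(x)+q(x)\cdot(y-x)\quad\text{(IC)}.
\]
A menu that offers every type a nonnegative payoff defines a mechanism, with
ties broken as we wish. The optimal revenue $\Rev(X)$ is the supremum of
$\mathbb{E}[s(X)]$ over all mechanisms. One may restrict it to mechanisms with
$s\ge0$ and $s(0)=0$ (Hart and Nisan 2017, Proposition 6). Clearly
$\Rev(\lambda X)=\lambda\Rev(X)$ for $\lambda>0$.

\subsection{Distance}

We write $\Dist$ for the Prohorov distance based on the $\ell_1$-norm. By
Strassen (1965), $\Dist(X,Y)$ is the infimum of all $\rho$ for which $X$ and $Y$
can be coupled with $\mathbb{P}[\|X-Y\|_1>\rho]\le\rho$. Proposition 11 of Hart
and Reny (2019) states that if $\|X\|_1,\|Y\|_1\le M$ and $M\ge1$, then
\begin{equation}\label{eq:HR}
|\Rev(X)-\Rev(Y)|\le(2M+1)\sqrt{\Dist(X,Y)}.
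\end{equation}

Call $(X,Y)$ a \emph{$(\rho,G)$-pair} if each of $X$ and $Y$ consists of
independent goods with finitely many values in $[1,2]$, the valuation $Y$ is
obtained from $X$ by lowering the value of good $2$ by at most $\rho$, and
$\Rev(Y)\ge\Rev(X)+G$. Such a pair with $k$ goods shows that
$\omega_k(\rho)\ge G$.

\section{Overview of the Proof}\label{sus}\label{s:overview}

After a proportional discount of $\alpha$, a type that moves by $\rho$ switches
only to options whose price is lower by $O(\rho/\alpha)$. If the allocation
changes much more than the price, then the buyer is trading one good for the
other. With two goods, \emph{both} allocation probabilities must therefore jump
near such a type. Each probability is monotone in its own value, so the jumps
have a bounded sum along every row and every column of a product distribution.
We give an extra discount at the prices paid by types of probability above
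$\alpha$, and accept the loss on the others. The total cost is
$O(\alpha+\rho/\sqrt{\alpha})$, which is smallest at $\alpha=\rho^{2/3}$.

For the lower bounds, place many types on the diagonal $x_1=x_2$, each
indifferent between its lottery and the preceding one. Moving some of them
slightly off the diagonal lets the seller tell them apart by tilting their
lotteries, and so charge them more. Appendix \ref{s:corr} does this in a few
lines, and may be read first.

Independence forces us to include all the off-diagonal combinations of values as
well, and these could make the long chain of lotteries suboptimal. With two
goods we arrange the values in nested clusters. The unwanted types then fall in
well-separated strips around the diagonal, and each strip is offered a coarser
chain than the strip inside it. With three goods the chain can advance along the
third coordinate, and two values of each of the first two goods suffice to carry
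it.

\section{Bounding the Loss for Two Goods}\label{s:upper}

\begin{theorem}\label{th:upper}
Let $X$ consist of two independent goods with values in $[0,M]$. Let $Y$ be any
two-good valuation such that, with probability at least $1-\delta$, we have
$|Y_i-X_i|\le\rho X_i$ for $i=1,2$. Then, for an absolute constant $C$,
\[
\Rev(Y)\ge\Rev(X)-CM\rho^{2/3}-2M\delta .
\]
\end{theorem}

\begin{proof}
Since $\Rev(X)\le2M$, we may assume $0<\rho\le6^{-3}$. Put
$\alpha:=\rho^{2/3}$. Take a mechanism with $s\ge0$ and $s(0)=0$, and let
$\mathcal{M}$ be the closure of the set of options that it uses on $[0,2M]^2$.
The prices in $\mathcal{M}$ lie in $[0,4M]$.

\step{Step 1: A grid.} Partition $[0,M]$ into $\{0\}$ and the intervals
$(M(1+\rho)^{-n-1},M(1+\rho)^{-n}]$ for $n\ge0$. For each good $i$ and each cell
of positive probability, independently draw a representative from the
conditional distribution of $X_i$ on that cell. Let $X_i^*$ be the
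representative of the cell of $X_i$. Because the goods are independent, the
average of $\mathbb{E}[s(X^*)]$ over the draws is $\mathbb{E}[s(X)]$. Fix a draw
with $\mathbb{E}[s(X^*)]\ge\mathbb{E}[s(X)]$, and write
$\mathbb{P}[X^*=x]=p_1(x_1)p_2(x_2)$. With probability at least $1-\delta$ we
have $|Y_i-X_i^*|\le3\rho X_i^*$ for both $i$.

\step{Step 2: Threats.} Let $x$ be a value of $X^*$ and let
$(q',s')\in\mathcal{M}$. Put
\[
\Delta:=q'-q(x),\qquad n:=|\Delta_1|x_1+|\Delta_2|x_2,\qquad
\ell:=b(x)-(q'\cdot x-s')\ge0 .
\]
Say that $(q',s')$ \emph{threatens} $x$ if $s'<s(x)$ and
\begin{equation}\label{eq:threat}
\ell+\alpha(s(x)-s')\le3\rho n .
\end{equation}
Let $\kappa(x)$ be the supremum of $n$ over all threats to $x$, or $0$ if there
are none.

For a threat, $|\Delta\cdot x|=\ell+s(x)-s'\le3\rho n/\alpha\le n/2$. Hence
$|\Delta_i|x_i\ge n/4>0$ for \emph{both} $i$. Let
$x^\pm:=((1\pm24\rho)x_1,x_2)$. If $\Delta_1>0$, then IC gives
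\[
24\rho x_1q_1(x^+)\ge b(x^+)-b(x)\ge24\rho x_1q_1'-\ell,
\]
and so $x_1(q_1(x^+)-q_1(x))\ge n/4-n/8=n/8$. If $\Delta_1<0$, then in the same
way $x_1(q_1(x)-q_1(x^-))\ge n/8$. As $q_1$ is nondecreasing in $x_1$,
\[
\kappa(x)\le8M\,(q_1(x^+)-q_1(x^-)).
\]
For fixed $x_2$, each point lies in a bounded number of the intervals
$[x_1^-,x_1^+]$, since there is one representative per cell. The same argument
applies to good $2$. Thus, for an absolute constant $C_0$,
\begin{equation}\label{eq:rows}
\sum_{x_1}\kappa(x_1,x_2)\le C_0M\quad\text{and}\quad
\sum_{x_2}\kappa(x_1,x_2)\le C_0M .
\end{equation}

\step{Step 3: The discount.} Call $x$ \emph{heavy} if $p_1(x_1)p_2(x_2)>\alpha$.
Lower each price $s'$ in $\mathcal{M}$ by
\[
\psi(s'):=\alpha s'+\sum_{x\text{ heavy}}3\rho\,\kappa(x)\mathbf{1}_{s'\ge s(x)}.
\]
The buyer has a best option, because $\psi$ is upper semicontinuous and
$\mathcal{M}$ is compact, and IR holds.

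Suppose that $|y_i-x_i|\le3\rho x_i$ for both $i$, and that $y$ now chooses an
option whose original price $s'$ is below $s(x)$. Comparing it with the option
of $x$ gives
\[
\ell+\psi(s(x))-\psi(s')\le\Delta\cdot(y-x)\le3\rho n .
\]
So the option threatens $x$. For heavy $x$ this is impossible, since the
left-hand side exceeds $3\rho\kappa(x)$. For any other $x$, (\ref{eq:threat})
gives $s(x)-s'\le3\rho\kappa(x)/\alpha$. No discount exceeds $\psi(4M)$.
Therefore the revenue from $Y$ falls short of $\mathbb{E}[s(X^*)]$ by at most
\[
2M\delta+4M\alpha+3\rho\sum_x\kappa(x)\min\Big\{1,\frac{p_1(x_1)p_2(x_2)}{\alpha}\Big\}.
\]
The minimum is at most $\sqrt{p_1p_2/\alpha}\le(p_1+p_2)/(2\sqrt{\alpha})$. By
(\ref{eq:rows}), the last term is at most
$3C_0M\rho/\sqrt{\alpha}=3C_0M\rho^{2/3}$.
\end{proof}

\section{Embedding an Example in a Frame}\label{s:embed}

In both examples we add two extreme values to each good. They carry almost all
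the probability, and they fix the part of the mechanism that does not interest
us.

Let $k\in\{2,3\}$, $H:=10^5$, $V:=(H,\dots,H)$, and $I:=[H-1/k,H-1/10]$. We
always write $z:=V-x$. The \emph{base menu} offers any set of goods at price $H$
per good, the bundle of all goods at price $kH-1/2$, and the $k$ options
\[
b_i(x):=\frac12-\sum_jz_j+\frac{z_i}{2}\qquad(i=1,\dots,k).
\]
Option $b_i$ gives good $i$ with probability $1/2$ and the other goods for sure,
at price $(k-1/2)H-1/2$. For $x\le V$ the base menu yields the payoff
$b_0:=\max\{0,b_1,\dots,b_k\}$. For any mechanism put $d:=b-b_0$.

A point $x\ne V$ of $(I\cup\{H\})^k$ is \emph{ordinary} if $\max_{i\ge1}b_i(x)\ge0$.
This holds automatically if some coordinate equals $H$.

Let $f=f_1\otimes\dots\otimes f_k$, where each $f_i$ is a finitely supported
measure on $I$ of mass at most $K$. Let $x\mapsto\hat x$ lower $x_2$, within
$I$, by an amount in $[0,\rho]$ that depends only on $x_2$. A \emph{frame point}
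is obtained from some $\hat x$, with $x$ in the support of $f$, by replacing at
least one coordinate with $H-1$ or $H$.

\begin{lemma}\label{l:embed}
Write $f=f^*+f^o$ as a sum of nonnegative measures, and assume that $x$ and
$\hat x$ are ordinary for every $x$ in the support of $f^o$. Suppose that the
following hold for some numbers $U$ and $G>0$.
\begin{enumerate}
\item[(a)] There are $\Lambda\in[-K,K]$ and a measure $0\le\nu\le f^o$ such that
every mechanism satisfies $\int s\dd f^*\le U+\Lambda d(V)+\int d\dd\nu$.
\item[(b)] Options can be added to the base menu so that the payoff remains
$b_0$ at all frame points and at all $\hat x$ with $x$ in the support of $f^o$,
while $\int s(\hat x)\dd f^*(x)\ge U+G$.
\end{enumerate}
Then there is a $(\rho,cG)$-pair with $k$ goods, where $c>0$ depends only on $K$.
\end{lemma}

\begin{proof}
Let $F$ be the product of the measures
$\delta_H+\pi_i\delta_{H-1}+\varepsilon f_i$. Here $\varepsilon\le1/(KH)$ will
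depend only on $K$, and $\pi_i\in(0,1/(H-1)]$ is chosen below. Let
$W^i:=V-\mathbf{e}_i$, and call a type \emph{low} if it has a coordinate $H-1$
and is none of the $W^i$.

The base menu has an optimal choice in which $V$ buys the bundle, $W^i$ buys
$b_i$, an ordinary type buys a best $b_i$, and a low type buys at price $H$ each
good that it values at $H$. Let $s_0$ be the resulting payment. We claim that
every mechanism satisfies
\begin{equation}\label{eq:R0}
\int s\dd F\le R_0:=\varepsilon^kU+\int s_0\dd(F-\varepsilon^kf^*).
\end{equation}

At $V$ we have $s-s_0\le-d(V)$. For ordinary $x$, choose $i$ with $z_i$ maximal
and put $\lambda:=x_i/z_i\le10H$. The vector $x-\lambda z$ is nonnegative and
its $i$th coordinate is $0$. From $b(V)\ge b(x)+q(x)\cdot z$ we get
\[
s(x)\le\sum_j(x_j-\lambda z_j)+\lambda b(V)-(1+\lambda)b(x),
\]
with equality for the base menu. Thus
$s(x)-s_0(x)\le\lambda d(V)-(1+\lambda)d(x)$.

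Add these inequalities, with their $F$-weights, to $\varepsilon^k$ times (a).
The types with no coordinate $H-1$ then contribute at most $-\int d\dd\theta$ to
$\int s\dd F-R_0$. Here $\theta$ has mass $1+O(\varepsilon)$ at $V$ and total
mass $O(\varepsilon)$ on ordinary points. It is nonnegative because $\nu\le f^o$,
and it depends neither on the mechanism nor on the $\pi_i$. Fix $\varepsilon$ so
that $\theta$ has mass at least $3/4$ at $V$ and at most $5/4$ in all. Split
$\theta=\sum_i\theta_i$ by sharing the atom at $V$ equally and assigning each
ordinary point to an $i$ with $b_i=b_0$ there. Each $\theta_i$ has mass in
$[1/4,1]$.

Put $D^i:=q(W^i)-\nabla b_i$, so that $D^i_j\le0$ for $j\ne i$. Since
$b_i(W^i)=0$, IC gives $d(x)\ge b(W^i)+D^i\cdot(x-W^i)$ on the support of
$\theta_i$. Also $(s-s_0)(W^i)=D^i\cdot W^i-b(W^i)$. Hence
\[
\pi_i(s-s_0)(W^i)-\int d\dd\theta_i\le
D^i\cdot\Big(\pi_iW^i-\int(x-W^i)\dd\theta_i\Big)-\frac14b(W^i).
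\]
Choose $\pi_i:=(H-1)^{-1}\int(x_i-H+1)\dd\theta_i$. The vector in parentheses
then has $i$th coordinate $0$ and is nonnegative, so the right-hand side is at
most $-b(W^i)/4$.

A low type has $\sum_jz_j\ge1.1$. The point $x':=V-z/\sum_jz_j$ is an average of
the $W^i$, and $x'_j-x_j\ge1/110$ whenever $z_j>0$. By IC, IR, and the convexity
of $b$,
\[
s(x)-s_0(x)\le H\sum_{j:\,z_j>0}q_j(x)\le110H\,b(x')\le110H\sum_ib(W^i).
\]
The low types have mass at most $24/(H-1)^2$, and $110H\cdot24/(H-1)^2<1/4$.
This proves (\ref{eq:R0}).

After the atoms of $f_2$ are lowered, the menu in (b) collects at least
$R_0+\varepsilon^kG$. Finally, normalize $F$, whose mass is at most $8$, and
divide all values by $H-1$.
\end{proof}

\section{The Example with Two Goods}\label{s:two}

\begin{proposition}\label{p:two}
For every integer $m\ge2$ there are $c,C>0$ such that, for every large integer
$N$, there is a $(CN^{-3m-3},cN^{-2m-3})$-pair with two goods.
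\end{proposition}

\begin{proof}
Constants may depend on $m$, and $N\to\infty$. We use the coordinates
$t:=-1/x_1$ and $\xi:=x_2/x_1-1$, in which $V=(t_V,0)$. A \emph{ray} is a line
on which $\xi$ is constant. The payoff of an option, divided by $x_1$, is the
affine function $q_1+q_2+q_2\xi+st$. In particular, $s$ is nondecreasing along
rays in every mechanism. Put $\beta:=b/x_1$.

Suppose that $(t,\xi)$ \emph{sends flows} $w_i$ to points $y_i$ whose weighted
average is $(t',\xi)$, with $t'>t$. Put $w:=\sum w_i$ and give the sender the
mass $w(t'-t)$. IC yields
\begin{equation}\label{eq:flow}
w(t'-t)\,s(t,\xi)\le\sum_iw_i\beta(y_i)-w\beta(t,\xi),
\end{equation}
with equality if the sender's option is optimal at every $y_i$.

If the only recipient is $(t',\xi)$, we may move a part $J$ of this mass to
points of the ray in $(t,t'-J/w]$, and the right-hand side still bounds the
total payment. To see this, apply (\ref{eq:flow}) from $t$ to $t'-J/w$ and from
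there to $t'$, and use the monotonicity of $s$. Equality holds if one option is
chosen throughout $[t,t')$.

\step{Step 1: Good 1.} Put $g_j:=N^{-2j}$. The atoms of \emph{depth} $0$, each
of mass $1$, are equally spaced points $H-1/4=a_1<\dots<a_{m+1}=H-1/8$, and a
point $a_0=H-1/3+o(1)$ fixed in Step 3. Let $\tau_j:=-1/a_j$.

We place the other atoms on the scale $\log x_1$. One \emph{block} of depth $0$
is centered midway between $a_m$ and $a_{m+1}$. A block of depth $j<m$ with
center $y$ contains $N+1$ atoms of depth $j+1$, at $y+(2i-N)g_{j+1}$ for
$i=0,\dots,N$. The last has mass $N^{-j}$ and the others have mass $N^{-j-1}$.
If $j+1<m$, it also contains $N$ blocks of depth $j+1$, centered midway between
consecutive ones of these atoms.

This defines $f_1$; write $p(a)$ for the mass of the atom $a$. A block of depth
$j$ has radius $g_j/N$ and total mass at most $2mN^{-j}$. The distance from $a$
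to the next atom of no greater depth is $O(p(a)^2)$.

\step{Step 2: Good 2.} We define finitely many rays of \emph{classes}
$j=m,m-1,\dots,1$, in this order, each with a flow $w(\xi)>0$. Class $m$ is the
diagonal, with $w(0)=1$. For $j<m$ the rays and flows of class $j$ will be
symmetric under $\xi\mapsto-\xi$, will have total flow $O(1)$, and will satisfy
\begin{equation}\label{eq:strip}
g_{j+1}/3\le|\xi|\le3g_j/N .
\end{equation}

The \emph{stations} of a ray of class $j$ are its points whose first coordinate
$x_1$ is an atom in $[a_m,a_{m+1}]$ of depth at most $j$. Each station but the
last sends the flow $w(\xi)$ to the next one. To give a point $(a,x_2)$ a
prescribed mass, we \emph{attach} to $a$ an atom of $f_2$ at $x_2$, with that
mass divided by $p(a)$. For a station, the attached atom has mass
$O(w(\xi)p(a))$.

The product measure also contains the \emph{strays} $(a,x_2)$, where $x_2$ is
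attached to some $a'\ne a$. Suppose that the smallest block containing $a$ and
$a'$ has depth $j$. Both atoms have depth above $j$, and their distance on the
logarithmic scale is between $g_{j+1}(1-1/N)$ and $2g_j/N$. The station
$(a',x_2)$ lies on a ray $\xi'$ of class above $j$, so
$|\xi'|\le3g_{j+1}/N$. Hence the stray satisfies (\ref{eq:strip}); we say that
it has class $j$. Its mass is $O(p(a)p(a')w(\xi'))$.

For $1\le j<m$, the rays of class $j$ are those through the strays of class $j$,
together with their mirror images. Set
\[
w(\xi):=\frac{C_1}{g_j}\sum p(a)p(a')w(\xi'),
\]
where the sum is over the strays of class $j$ on the rays $\pm\xi$ that come
from one block of depth $j$. All such blocks are translates on the logarithmic
scale, so the choice of block is immaterial. The total flow is
$O(g_j^{-1}N^{-2j})=O(1)$.

Between consecutive stations of class $j$ there is at most one block of depth
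$j$, and its distance in $t$ from the later station is at least $cg_j$. So, for
a large constant $C_1$, the strays between the two stations lie in $(t,t'-J/w]$,
where $J$ is their total mass. We give the earlier station the remaining mass
$w(t'-t)-J$. There are no strays on the diagonal.

\step{Step 3: The menu.} Put $\Delta:=N^{-m-3}$ and
\[
\varphi_m(t):=\Delta\sum_{a\text{ of depth }m}(-1/a-t)^+ .
\]
Let $\varphi_0:=0$. For $0<j<m$, obtain $\varphi_j$ from $\varphi_m$ by linear
interpolation between the stations of class $j$. These functions are convex. The
slope of $\varphi_m$ varies by $O(N^{-3})$ in all. For $j>0$, an interpolation
interval that contains a kink has length $O(g_j)$. Hence
$|\varphi_j-\varphi_m|=O(g_{j+1}/N)$ for all $0\le j<m$ and
$x_1\in[H-1,H]$. For $0\le j\le m$ define
\[
\Psi_j(t,\xi):=\Big(1-\frac jm\Big)\frac{|\xi|}{4}+\varphi_j(t)
+\frac{g_1+\dots+g_j}{\sqrt N}\,(t_V-t).
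\]
Then
\begin{equation}\label{eq:diff}
\Psi_j-\Psi_{j-1}=\frac{g_j}{\sqrt N}(t_V-t)-\frac{|\xi|}{4m}+O(g_j/N),
\end{equation}
and the error vanishes for $t\ge\tau_{m+1}$. Thus, for $t\le\tau_{m+1}$, the
largest of these functions is $\Psi_j$ in the strip (\ref{eq:strip}), is
$\Psi_0$ when $|\xi|\ge g_1/3$, and is $\Psi_m$ on the diagonal. These
statements survive a change of $o(g_m)$ in $\xi$.

Let $\xi_j$ be the flow-weighted mean of $|\xi|$ in class $j$, so $\xi_m=0$. Let
$D(t)$ equal $\Psi_j(\tau_j,\xi_j)$ at $\tau_j$ for $1\le j\le m$, be affine
between these points and on $(-\infty,\tau_2]$, and equal $\Psi_m$ for
$t\ge\tau_m$. The function $\Psi_m$ is affine for $t\le\tau_m$. By
(\ref{eq:diff}), for $j<m$ the excess of $D$ over $\Psi_m$ at $\tau_j$ is
positive and of exact order $\xi_j$. Since $\xi_{j+1}\le9\xi_j/N$, the function
$D$ is convex and $D\ge\Psi_m$.

Put $\bar b:=(b_1+b_2)/2=1/2-3(z_1+z_2)/4$, so that
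$\max\{b_1,b_2\}=\bar b+x_1\Psi_0$. Add to the base menu the options
$\bar b+x_1\gamma$, where $\gamma$ runs over the affine pieces of
$\Psi_1,\dots,\Psi_{m-1}$ and $D$. The coefficient of $\xi$ in $\gamma$ is at
most $(1-1/m)/4$ in absolute value, and the other coefficients are $o(1)$. So
the allocations lie in $[0,1]^2$.

The payoff remains $b_0$ at all frame points. Indeed, $\gamma\le0$ at $V$, the
new payoffs are negative at $(H-1,H-1)$, and $|\xi|\ge c$ at the other frame
points. Choose $a_0=H-1/3+o(1)$ so that $\bar b+x_1D$ vanishes at $(a_0,a_0)$.
All the other types of $f$ have $\bar b\ge c$.

\step{Step 4: Where the flows begin and end.} Let $w_j$ be the total flow of
class $j$. For $j=1,\dots,m$, the point $(\tau_{j-1},0)$ sends $w_j/2$ to each
of $(\tau_j,\pm\xi_j)$, and $\sum_{i>j}w_i$ to $(\tau_j,0)$. One piece of $D$ is
optimal at all these points. For $j<m$, the point $(\tau_j,\pm\xi_j)$ sends
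$w(\xi)$ to the first station of each ray of class $j$ on its side. One piece of
$\Psi_j$ is optimal at all these points.

At the other end, for $1\le j<m$ let
\[
Z_j^\pm:=\big(\tau_{m+1},\ \pm4mg_jN^{-1/2}(t_V-\tau_{m+1})\big).
\]
Both $\Psi_j$ and $\Psi_{j-1}$ are maximal at $Z_j^\pm$. The last diagonal
station sends its flow to $V$. Each last station of class $j<m$, and each
$Z_{j+1}^\pm$ if $j+1<m$, divides its flow between $V$ and the point $Z_j^\pm$
on its side, in the proportion that preserves the mean of $\xi$. Again one piece
of $\Psi_j$ is optimal for the sender and both recipients.

Give all these senders the masses prescribed by (\ref{eq:flow}), and give each
$Z_1^\pm$ a mass equal to the flow that it receives. Attaching the corresponding
atoms completes $f_2$, whose mass is $O(1)$.

Let $f^*$ consist of all senders and all strays of classes $1,\dots,m-1$. The
rest, $f^o$, consists of $Z_1^\pm$, the strays of class $0$, and the strays that
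involve an atom of depth $0$. The last of these have $|\xi|\ge c$, and the
others have $t\ge\tau_m$. So the payoff is $b_0$ at all of them.

Now add all the inequalities (\ref{eq:flow}). The terms in $\beta$ cancel,
except for positive terms at $V$ and $Z_1^\pm$ and a negative term at
$(\tau_0,0)$, which IR allows us to drop. Our menu gives equality throughout,
and it has $d=0$ at $V$ and $Z_1^\pm$. Hence condition (a) of Lemma
\ref{l:embed} holds, with $U$ equal to the revenue of our menu from $f^*$.

\step{Step 5: Lowering the values.} In each block of depth $m-1$, let
$t_0<\dots<t_N$ be the $t$-coordinates of its atoms. Only the diagonal has
stations there. For each $i\equiv2\pmod4$ with $i\le N-2$, lower the atom of
$f_2$ attached to the $i$th atom by $\rho:=C_2\Delta g_m$. Also add the
\emph{tilted} option given by $\gamma_i-\xi/(8m)$, where $\gamma_i$ is the piece
of $\Psi_m$ on $[t_{i+1},t_{i+2}]$.

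A tilted option is at most $\Psi_m$ when $\xi=0$. By (\ref{eq:diff}) it is at
most $\Psi_{m-1}$ when $|\xi|\ge g_m/4$. The strays that move keep their $t$,
and their $\xi$ changes by $o(g_m)$. So every type can keep its option, except
for the diagonal stations that have moved, and the payoff at the frame points is
unchanged.

For the moved station at $t_i$, its own tilted option beats the best old option
by
\[
\frac{\rho}{8mx_1}-\Delta(t_{i+1}-t_i),
\]
which is positive for a large constant $C_2$. Every cheaper tilted option comes
from a piece to the left of $t_{i-2}$. At $t_i$ such a piece is below $\Psi_m$
by at least $\Delta(t_i-t_{i-2})>\Delta(t_{i+1}-t_i)$. The station therefore
buys its own tilted option or a more expensive one, and pays at least $\Delta$
more than before.

At least $N^m/5$ stations move, each of mass at least $cg_m$. So condition (b)
holds with $G\ge cN^mg_m\Delta=cN^{-2m-3}$, while $\rho=C_2N^{-3m-3}$. Apply
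Lemma \ref{l:embed}.
\end{proof}

\section{The Example with Three Goods}\label{s:three}

\begin{proposition}\label{p:three}
There are $c,C>0$ such that, for every small $h>0$, there is a $(Ch^2,ch)$-pair
with three goods.
\end{proposition}

\begin{proof}
We fix a small absolute constant $\sigma>0$, then a constant $R>0$ that is small
relative to $\sigma$, and let $h\to0$. The constants in $O(\cdot)$ are absolute,
and the estimates hold once $h$ is small enough given $R$. Put $\tau:=64h$ and
$\rho:=\tau^2/R^2$.

We work near $z=(1/4,1/4,1/8)$, with
\[
u:=\frac{z_1+z_2}{2},\qquad v:=u-z_3,\qquad T:=-\frac uv,\qquad
\eta:=\frac{z_1-z_2}{2v}.
\]
For a mechanism define $Q:=q_1+q_2+q_3$, $r:=b(V)-b-q\cdot z\in[0,3]$, and
\[
\Gamma:=\frac{b-b(V)}{v},\qquad P:=\frac{s+b(V)}{H}=Q+\frac rH\in[0,4].
\]
Since $-q\cdot z/v=QT+q_3-(q_1-q_2)\eta$, the constraint that $x'$ not imitate
$x$ reads
\begin{equation}\label{eq:IC3}
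\Gamma(x')-\Gamma(x)\ge Q\,(T'-T)+r\Big(\frac1v-\frac1{v'}\Big)
+(q_1-q_2)(\eta-\eta'),
\end{equation}
where $Q$, $r$, and $q$ are evaluated at $x$.

Let $\bar b:=(b_1+b_2)/2=1/2+v(5T/2+1)$, so that
$\max\{b_1,b_2\}=\bar b+v|\eta|/2$. Let
\[
\varphi(T):=\frac{\sigma}{2R}\big((R-2-T)^+\big)^2 .
\]

\step{Step 1: The types.} Each of $z_1$ and $z_2$ takes the values $1/4$ and
$1/4+h$, with mass $1$ each. This gives four \emph{labels}: $A$, where both are
$1/4$; $B$, where both are $1/4+h$; and the mixed labels $E^\pm$, named by the
sign of $\eta$. The map $x\mapsto\hat x$ changes $z_2=1/4+h$ to $1/4+h+\rho$.

The values of $z_3$ are $\zeta_0>\dots>\zeta_n$. We write $L_j$ for the type
with label $L$ in \emph{layer} $j$, that is, with $z_3=\zeta_j$. Choose
$\zeta_0$ so that $\bar b+v\varphi(T)$ vanishes at $\hat B_0$ and
$T(\hat B_0)\in(-2-R,-2)$. This is possible because, for that label,
$\bar b=O(h)$ at $T=-2$, where $\varphi=\sigma R/2$, whereas $\bar b\le-R/20$ at
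$T=-2-R$, where $\varphi=2\sigma R$. Define the other values by
$T(A_j)=T(A_0)+j\tau$, and stop at the first $n$ with $T(A_n)\ge R-2$. Then
$n=O(R/h)$.

At $(1/4,1/4,1/8)$ we have $\partial T/\partial u=8$ and
$\partial T/\partial z_3=-16$. Hence, up to errors $O(Rh)$,
\begin{equation}\label{eq:offset}
o_j:=T(B_j)-T(A_j)\approx8h,\quad T(E^\pm_j)-T(A_j)\approx4h,\quad
\zeta_j-\zeta_{j+1}\approx4h .
\end{equation}
Along any label, before or after the change, $T$ increases by $\tau+O(h^2)$ per
layer and $\eta$ changes by $O(h^2)$.

Give $\zeta_1,\dots,\zeta_{n-1}$ mass $\tau$ each, give $\zeta_n$ mass $20H$,
and give $\zeta_0$ the mass
\[
m_0:=\tfrac12\big(T(A_1)+T(E^+_1)\big)-T(B_0)=(58+O(R))h .
\]
Let $f^o$ be layer $n$, where $\bar b>0$ before and after the change. Let $f^*$
be the other layers.

\step{Step 2: The revenue before the change.} Put
$S_j:=2\Gamma(A_j)+\Gamma(E_j^+)+\Gamma(E_j^-)$. Consider the moves
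$A_j\to B_j$, $B_j\to A_{j+1}$, and $A_j\to A_{j+1}$. In each of them $\eta=0$,
$T$ increases by at most $64h$, and $v$ increases by at least $h$. So
$1/v-1/v'\ge(T'-T)/H$, and (\ref{eq:IC3}) gives
$(T'-T)P(x)\le\Gamma(x')-\Gamma(x)$.

Multiply the first two inequalities by $\lambda:=\tau/(\tau-o_j)\in[1,2]$ and
the third by $2-\lambda$. Their sum is
\[
\tau\big(P(A_j)+P(B_j)\big)\le2\big(\Gamma(A_{j+1})-\Gamma(A_j)\big).
\]
Similarly, $\tau P(E_j^\pm)\le\Gamma(E^\pm_{j+1})-\Gamma(E^\pm_j)+O(h^2)$. Thus
layer $j$, for $1\le j<n$, contributes at most $S_{j+1}-S_j+O(h^2)$ to
$\int P\dd f^*$.

For layer $0$ put $w:=m_0/\tau<1$. For $L=A,E^\pm$ we have
$m_0P(L_0)\le w(\Gamma(L_1)-\Gamma(L_0))+O(h^2)$. Next add the inequalities
(\ref{eq:IC3}) for $x=B_0$, with weight $w$ on each of $x'=A_0,E_0^\pm$, weight
$2-w$ on $A_1$, and weight $1-w$ on each of $E_1^\pm$. The terms in $\eta$
cancel. The increments of $T$ add up to $4m_0-3w\tau+O(h^2)=m_0+O(h^2)$. The
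increments of $v$ add up to $(13-12w+O(R))h\ge h$, so the coefficient of $r$
exceeds $m_0/H$. It follows that layer $0$ contributes at most
$S_1-4\Gamma(B_0)+O(h^2)$.

Summing over the layers and using $b(B_0)\ge0$ gives
\[
\int P\dd f^*\le S_n+\frac{4b(V)}{v(B_0)}+O(Rh).
\]
Let $S_n^0$ be the value of $S_n$ for the base menu, and put
$U_0:=S_n^0+2/v(B_0)$. Since $s=HP-b(V)$ and $b(V)=1/2+d(V)$, condition (a) of
Lemma \ref{l:embed} holds with
\begin{equation}\label{eq:U}
U=H\big(U_0+O(Rh)\big)-\tfrac12|f^*|,
\end{equation}
where $|f^*|$ is the mass of $f^*$. The atoms of $\nu$ are at most
$2H/v\le20H$, and $K$ is an absolute constant.

\step{Step 3: The menu after the change.} From now on all types are the changed
ones, and we omit the hats. Label $B$ now has $\eta=-(4+O(R))\rho$, and $E^\pm$
has $\eta=\pm(4+O(R))h$. Define
\[
\chi_A:=0,\qquad\chi_B:=-R(\eta+2\rho),\qquad\chi_{E^\pm}:=2R(\pm\eta-6\rho).
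\]
All four are at most $|\eta|/2$. At a type with label $L$, the function $\chi_L$
is nonnegative and exceeds the other three by at least $R\rho$.

For $j<n$, let $\ell$ be the affine function that agrees with $\varphi$ at
$T(L_j)$ and $T(L_{j+1})$. Add the option $\bar b+v(\ell(T)+\chi_L(\eta))$,
which we call the \emph{own option} of $L_j$. It is affine in $x$ and gives $V$
the payoff $1/2$. Its allocation is within $O(\sigma)$ of $(3/4,3/4,1)$, with
$q_3=1+\ell(0)+\chi_L(0)\le1$ and $Q=5/2+\ell'$.

The function $\ell$ exceeds $\varphi$ only between its two nodes, and there by
at most $\tau^2/R=R\rho$. Hence each type of $f^*$ weakly prefers its own option
to all the other new ones. Its payoff from that option is at least
$\bar b+v\varphi(T)$. This is nonnegative, because it is increasing in $x$ and
vanishes at the lowest type $B_0$. So each type buys its own option, $b_1$, or
$b_2$, and in every case $r=0$ and $P=Q$.

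In layer $n$ we have $\varphi=0$, so no new option gives more than
$\bar b+v\chi_L\le b_0$. At frame points with $z_3=0$ and $z_1,z_2$ near $1/4$
we have $T=-1$, so every $\ell$ is nonpositive and again no new option beats
$b_0$. At the remaining frame points other than $V$ we have
$b_0-\bar b\ge1/20$, while the new options are within $O(\sigma)$ of $\bar b$.
Thus the payoff remains $b_0$ wherever condition (b) requires it.

\step{Step 4: The revenue after the change.} Let $j^*$ be the first layer with
$\varphi(T(A_j))\le10h$; then $1<j^*<n$. In the layers $j\le j^*$ we have
$\varphi>|\eta|/2$, so all types buy their own options. For $j<j^*$ the option
of $L_j$ is also optimal for $L_{j+1}$, which gives
\[
\tau P(L_j)=\Gamma(L_{j+1})-\Gamma(L_j)+O(h^2).
\]
For $j^*<j\le n$, inequality (\ref{eq:IC3}) with $x=L_j$ and $x'=L_{j-1}$ gives
\[
\tau P(L_j)\ge\Gamma(L_j)-\Gamma(L_{j-1})-O(h^2).
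\]
Also $P(L_{j^*})=5/2-o(1)=P(L_n)-o(1)$. Adding up, for each label,
\[
\tau\sum_{j=1}^{n-1}P(L_j)\ge\Gamma(L_n)-\Gamma(L_1)-O(Rh).
\]

Let $Q_0:=5/2+\varphi'(T(B_0))\le5/2-\sigma$. Layer $0$ contributes
$4m_0Q_0+o(h)$. In layers $0$ and $1$ we have $\Gamma=5T/2+1+\varphi(T)+O(Rh)$.
The function $5T/2+1+\varphi(T)$ has value $-1/(2v(B_0))$ and slope $Q_0$ at
$T(B_0)$. The change in the types affects $T$, $v$, and $\eta$ only by
$O(\rho)=o(h)$. Therefore
\begin{align*}
\sum_L\Gamma(L_1)&=-2/v(B_0)+Q_0(4m_0+o_1)+O(Rh),\\
\sum_L\Gamma(L_n)&=S_n^0+\tfrac52\,o_n+o(h).
\end{align*}
By (\ref{eq:offset}), the integral of $P$ over the changed types of $f^*$ is at
least
\[
U_0+\tfrac52\,o_n-Q_0o_1-O(Rh)\ge U_0+8\sigma h-O(Rh).
\]
Comparing this with (\ref{eq:U}) shows that, for small $R$, condition (b) holds
with $G=H\sigma h$. Apply Lemma \ref{l:embed}.
\end{proof}

\section{Completing the Proof}\label{s:complete}

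\begin{theorem}\label{th:main}
For independent goods with values in $[1,2]$ there are constants $c,C>0$ such
that, for every $\varepsilon>0$ and all sufficiently small $\rho>0$:
\begin{enumerate}
\item[(i)] $\rho\le\omega_1(\rho)\le3\rho$;
\item[(ii)] $\rho^{2/3+\varepsilon}\le\omega_2(\rho)\le C\rho^{2/3}$;
\item[(iii)] $c\sqrt\rho\le\omega_k(\rho)\le(4k+1)\sqrt\rho$ for every $k\ge3$.
\end{enumerate}
Moreover, in (ii) and (iii) the revenue can fall by at least the stated lower
bound when the value of a single good is raised by at most $\rho$.
\end{theorem}

\begin{proof}
(i) A posted price is optimal (Myerson 1981). Lowering it by $\rho$ loses at
most $\rho$ in price and $\rho$ in probability of sale. The constant values $1$
and $1+\rho$ give the lower bound.

(ii) Couple $X$ and $Y$ so that $\mathbb{P}[\|X-Y\|_1>2\rho]\le2\rho$. All
values are at least $1$, so Theorem \ref{th:upper} applies in both directions
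and gives the upper bound. For the lower bound choose $m$ with
$(2m+3)/(3m+3)<2/3+\varepsilon$, and use Proposition \ref{p:two} with the least
$N$ for which the change in values is at most $\rho$.

(iii) The upper bound is (\ref{eq:HR}) with $M=2k$. For $k=3$ the lower bound is
Proposition \ref{p:three}. For $k>3$, add goods of constant value $1$. Each adds
exactly $1$ to the optimal revenue: it can be sold separately, and its
allocation in any mechanism can be replaced by an equal reduction in price.
\end{proof}

\appendix

\section{Appendix: Two Correlated Goods}\label{s:corr}

\begin{proposition}
Let $h=1/n$, where $n\ge4$ is even. There are two-good valuations $X$ and $Y$,
with correlated values in $[1,2]$, such that $\Dist(X,Y)\le8h^2$ and
$\Rev(Y)\ge\Rev(X)+h/4$.
\end{proposition}

\begin{proof}
Put $t_j:=1+jh$. Let $T$ take the values $t_0,\dots,t_n$ with
$\mathbb{P}[T\ge t_j]=1/t_j$, and let $X:=(T,T)$. This is a one-good problem
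with value $2T$, so $\Rev(X)=2$. Obtain $Y$ by moving $(t_j,t_j)$ to
$(t_j+4h^2,t_j-4h^2)$ for odd $j$.

Let $\varphi(t):=(t^2-t)/2$ and $u:=(x_1+x_2)/2$. For $j<n$, let $\ell_j$ be the
affine function that agrees with $\varphi$ at $t_j$ and $t_{j+2}$. Offer the
option $\ell_j(u)$ for even $j$, the option $\ell_j(u)+(x_1-x_2)/8-h^2/2$ for
odd $j$, and the bundle at price $3$.

Among the points $t_i$, the function $\ell_j$ exceeds $\varphi$ only at
$t_{j+1}$, and there by $h^2/2$. So each type $j<n$ of $Y$ is willing to buy
option $j$, whose price is at least $t_jt_{j+2}/2$, and type $n$ is willing to
buy the bundle. The revenue is at least
\[
\sum_{j<n}\frac{h}{t_jt_{j+1}}\cdot\frac{t_jt_{j+2}}{2}+\frac32\ge2+\frac h4 .
\qedhere
\]
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em}
\item Armstrong, M. (1996), ``Multiproduct Nonlinear Pricing,''
\emph{Econometrica} 64, 51--75.

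\item Balcan, M.-F., A. Blum, J. D. Hartline, and Y. Mansour (2008), ``Reducing
Mechanism Design to Algorithm Design via Machine Learning,'' \emph{Journal of
Computer and System Sciences} 74, 1245--1270.

\item Balseiro, S. R., O. Besbes, and F. Castro (2021), ``Mechanism Design under
Approximate Incentive Compatibility,'' \emph{arXiv} 2103.03403.

\item Brustle, J., Y. Cai, and C. Daskalakis (2020), ``Multi-Item Mechanisms
without Item-Independence: Learnability via Robustness,'' \emph{EC 2020};
\emph{arXiv} 1911.02146.

\item Cai, Y., N. R. Devanur, and S. M. Weinberg (2016), ``A Duality Based
Unified Approach to Bayesian Mechanism Design,'' \emph{STOC 2016}, 926--939.

\item Daskalakis, C., A. Deckelbaum, and C. Tzamos (2017), ``Strong Duality for
a Multiple-Good Monopolist,'' \emph{Econometrica} 85, 735--767.

\item Hart, S. and N. Nisan (2017), ``Approximate Revenue Maximization with
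Multiple Items,'' \emph{Journal of Economic Theory} 172, 313--347.

\item Hart, S. and N. Nisan (2025), ``The Root of Revenue Continuity,''
\emph{arXiv} 2507.15735.

\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods:
Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10,
893--922.

\item Hart, S. and P. J. Reny (2019), ``The Better Half of Selling Separately,''
\emph{ACM Transactions on Economics and Computation} 7(4); \emph{arXiv}
1712.08973.

\item Myerson, R. B. (1981), ``Optimal Auction Design,'' \emph{Mathematics of
Operations Research} 6, 58--73.

\item Strassen, V. (1965), ``The Existence of Probability Measures with Given
Marginals,'' \emph{Annals of Mathematical Statistics} 36, 423--439.
\end{list}

\end{document}
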